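# EXACT MINIMAX MEAN SQUARED ERROR FOR THE EXCESS DISTRIBUTION FUNCTION OF AN ANALYTIC TAIL

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much smoothing can improve the estimation of the excess distribution function $H_u(x)$ when the threshold $u$ is exceeded with probability $p=n^{-\tau}$. We assume that the log quantile function, as a function of $\log(1/p)$, is holomorphic with polynomial growth in a half-plane and has a regular derivative on the real axis. This nonparametric model contains the normal, lognormal, gamma, Weibull, Student and Burr distributions.

For $0<\tau<2/\pi$ and $H_u(x)$ away from 0 and 1, we obtain the local asymptotic minimax mean squared error with its exact constant. The constant is the same for all distributions in the model and is strictly smaller than that of the empirical estimator. One explicit, asymptotically normal kernel estimator attains it. For the tail probability, the ratio of the optimal error to the empirical one is $(2/\pi)\arccos(\pi\tau/2)$. In a critical window around $\tau=2/\pi$, both ratios have order $(\log n)^{-1/3}$, with constants given by the Airy function. If the half-plane is replaced by a horizontal strip, no first-order gain is possible.

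## 1. Introduction

Suppose that we observe a random sample $X_1,\dots,X_n$ from a continuous distribution function $F$, and put $S=1-F$. The excess distribution function (EDF) over a threshold $u$ is

$$H_u(x)=P(X_1-u\le x\mid X_1>u)=1-\frac{S(u+x)}{S(u)}\qquad(x>0).$$

Write $p=S(u)$. Replacing $F$ by the empirical distribution function $F_n$ gives an estimator $\widetilde H_u(x)$ whose mean squared error, as $np\to\infty$, is asymptotically

$$\frac{H_u(x)\{1-H_u(x)\}}{np}.\tag{1}$$

Shimokihara and Maesono (2018) expanded the mean squared error of the kernel estimator for fixed $u$, and its variance has the same leading term (1). This agrees with the classical theory, where smoothing improves estimators of distribution functions and quantiles only at second order (Reiss (1981), Falk (1984)). That remains so for analytic distributions (Golubev and Levit (1996)).

In extreme value analysis $u$ increases with $n$, and the alternative is to fit a generalized Pareto distribution (Smith (1987)). For tails such as the normal, however, the approximation error is only logarithmically small in $p$, so it exceeds the sampling error when $np$ grows like a power of $n$. Moriyama (2024) compared the convergence rates of kernel and fitted estimators at high thresholds, and de Valk (2016) studied the levels $p=n^{-\tau}$ under a different tail limit. To our knowledge, it has not been determined whether (1) is the best possible error at these levels, or what replaces it. We answer this question for the following model.

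Let $Q(y)=\log F^{-1}(1-e^{-y})$. For $M\ge1$ and $y_0\ge1$, let $\mathcal F(M,y_0)$ be the set of continuous $F$ such that $F^{-1}(1-e^{-y_0})>0$ and

- **(A1)** $Q$ extends holomorphically to a neighborhood of $\{\operatorname{Re}z\ge y_0\}$, and $|Q(z)|\le M|z|^M$ on this half-plane;
- **(A2)** $Q'(y)\ge y^{-M}/M$ and $|Q''(y)|\le MQ'(y)/y$ for real $y\ge y_0$.

No smoothness is required below the level $y_0$. Examples are given in Section 2.

To define the estimator, put

$$L=\log n,\quad d=\log L,\quad m=\lceil d\rceil,\quad N=\frac{L+d^2}{\pi},\quad \chi(v)=\frac{4v}{(1+v)^2}.$$

With the modified Bessel function $K_{i\nu}$, let

$$e_\nu(s)=\Big(\frac{2\nu\sinh\pi\nu}{\pi^2s}\Big)^{1/2}K_{i\nu}(s/2),\qquad \Pi_N(r,s)=\int_0^Ne_\nu(r)e_\nu(s)\,d\nu .$$

Let $Q_n(y)=\log F_n^{-1}(1-e^{-y})$, or $0$ if this sample quantile is not positive. For $y\in I_n=[d+1,\,0.8L]$, we smooth $Q_n$ by

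$$\widehat Q(y)=\int_0^{0.9L}e^{(y-d-s)/2}\,\Pi_N(y-d,s)\,\chi^m\Big(\frac{s}{y-d}\Big)\,Q_n(d+s)\,ds .$$

For $v>0$, let $\widehat\Lambda(v)=\sup\{y\in I_n:\widehat Q(y)\le\log v\}$, with the value $d+1$ for the empty set. Our estimators are

$$\widehat S(v)=e^{-\widehat\Lambda(v)},\qquad \widehat H_u(x)=1-\frac{\widehat S(u+x)}{\widehat S(u)}.\tag{2}$$

They require no knowledge of $M$, $y_0$ or the type of the tail.

For sequences $u_n$ and $x_n$, write $p_n=S(u_n)$ and $y_n=\log(1/p_n)$. We always assume that

$$H_{u_n}(x_n)\to1-e^{-t}\qquad\text{for some }0<t<\infty .$$

We consider two ranges of thresholds, each with a scale $\ell_n$ and two constants.

**(I)** $y_n/L\to\tau\in(0,2/\pi)$. Put $\ell_n=1$, $\Omega=\{(\pi\tau)^{-2}-1/4\}^{1/2}$ and

$$\sigma_H^2=\frac1{2\pi}\int_{-\Omega}^{\Omega}\frac{|e^{-t}-e^{-t/2+i\omega t}|^2}{\omega^2+1/4}\,d\omega,\qquad \sigma_S^2=\frac2\pi\arccos\frac{\pi\tau}2 .$$

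**(II)** $(y_n-2L/\pi)/\ell_n\to\xi\in\mathbf R$, where $\ell_n=(4L/\pi)^{1/3}$. Put

$$\sigma_S^2=4\int_\xi^\infty \mathrm{Ai}^2(r)\,dr,\qquad \sigma_H^2=(e^{-t/2}-e^{-t})^2\sigma_S^2 .$$

**Theorem 1.1.** *Let $F\in\mathcal F(M,y_0)$, where $F$ may depend on $n$, and assume* (I) *or* (II). *Then*

$$\sqrt{\ell_nnp_n}\,\{\widehat H_{u_n}(x_n)-H_{u_n}(x_n)\}\xrightarrow{d}\mathcal N(0,\sigma_H^2),\qquad \sqrt{\ell_nn/p_n}\,\{\widehat S(u_n)-p_n\}\xrightarrow{d}\mathcal N(0,\sigma_S^2).$$

*The second moments also converge, so that*

$$MSE\big[\widehat H_{u_n}(x_n)\big]\sim\frac{\sigma_H^2}{\ell_nnp_n},\qquad MSE\big[\widehat S(u_n)\big]\sim\frac{\sigma_S^2\,p_n}{\ell_nn}.$$

PROOF. See the appendix.

The next theorem shows that these errors cannot be improved uniformly near any distribution in the model. For a fixed $F_0\in\mathcal F(M,y_0)$ with log quantile function $Q_0$, define the shrinking neighborhood

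$$\mathcal U_n=\Big\{F\in\mathcal F(2M,y_0):\ \sup_{\operatorname{Re}z\ge y_0}|Q(z)-Q_0(z)|\le e^{-d^2/3}\Big\}.$$

**Theorem 1.2.** *Assume that $u_n,x_n$ satisfy* (I) *or* (II) *under $F_0$, and let $p_n=1-F_0(u_n)$. Then, with the infimum over all estimators $T$,*

$$\lim_{n\to\infty}\ell_nnp_n\,\inf_T\sup_{F\in\mathcal U_n}E_F\big[\{T-H_{u_n}(x_n)\}^2\big]=\sigma_H^2,$$

$$\lim_{n\to\infty}\frac{\ell_nn}{p_n}\,\inf_T\sup_{F\in\mathcal U_n}E_F\big[\{T-S(u_n)\}^2\big]=\sigma_S^2 .$$

*The estimators* (2) *attain both limits.*

PROOF. See the appendix.

For $\Omega=\infty$, the integral defining $\sigma_H^2$ equals $e^{-t}(1-e^{-t})$, which is the numerator of (1). Hence the empirical estimator is inefficient at first order for every $\tau\in(0,2/\pi)$. On the scale of the cumulative hazard, the efficient estimator removes exactly the part of the standardized noise with frequency above $\Omega$. The gain depends on the shape of the domain in (A1).

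**Theorem 1.3.** *Fix $D>0$. In* (A1) *and in the definition of $\mathcal U_n$, replace the half-plane by $\{\operatorname{Re}z\ge y_0,\ |\operatorname{Im}z|\le D\}$. If $y_n/L\to\tau\in(0,1)$, the limits in Theorem 1.2 hold with $\ell_n=1$, $\sigma_H^2=e^{-t}(1-e^{-t})$ and $\sigma_S^2=1$. The empirical estimators attain them.*

PROOF. See the appendix.

Exact efficiency in analytic classes goes back to work on density estimation; see Golubev and Levit (1996) and Belitser (1998). Analytic continuation from noisy data was studied by Ibragimov (2006), Batenkov, Demanet and Mhaskar (2019), and Grabovsky and Hovsepyan (2021). Our proofs use a classical diagonalization by the Kontorovich–Lebedev transform (see Yafaev (2010)). The derivation of the sine and Airy kernels from strong resolvent convergence follows Bornemann (2016).

## 2. Examples and numerical comparison

We first check (A1) and (A2) for two families, with $M$ and $y_0$ sufficiently large.

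**Gamma-type tails.** For the gamma, Weibull, normal, lognormal and log-gamma distributions, $S(x)$ is a multiple of the incomplete gamma function $\Gamma(\alpha,v)$. Here $\log x$ is an increasing affine function of $\log v$ or of a positive power of $v$. From

$$\Gamma(\alpha,v)=v^{\alpha-1}e^{-v}\int_0^\infty e^{-r}(1+r/v)^{\alpha-1}dr,$$

we get $y=v+(1-\alpha)\log v+O(1)$, holomorphically for large $|v|$ with $|\arg v|<3\pi/4$. Rouché's theorem on the disc $|v-y|\le|y|/2$ gives a holomorphic inverse $v(y)=y+O(\log|y|)$ on $\operatorname{Re}y\ge y_0$. Cauchy's estimates give $v'=1+O(1/y)$ and $v''=O(1/y^2)$ on the real axis. Both conditions follow.

**Power tails.** For the Student, $F$, Burr, Fréchet and heavy-tailed generalized Pareto distributions, $S(x)=w^\alpha A(w)$ with $w=x^{-c}$, where $A$ is holomorphic and nonzero at $0$. By local inversion, $Q(y)-y/(c\alpha)$ is a holomorphic function of $e^{-y/\alpha}$ near $0$. Again both conditions follow.

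Table 1 evaluates the formulas of range (I). The last two rows give the limiting ratio of the optimal mean squared error to that of the empirical estimator.

**Table 1: Limiting ratios of mean squared errors.**

| $\tau$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | 0.6 |
|---|---|---|---|---|---|---|
| $\Omega$ | 3.14 | 1.51 | 0.94 | 0.62 | 0.39 | 0.18 |
| $S(u)$ | 0.90 | 0.80 | 0.69 | 0.57 | 0.42 | 0.22 |
| $H_u(x)=1/2$ | 0.60 | 0.32 | 0.20 | 0.13 | 0.09 | 0.04 |

Since $\sigma_H^2$ depends only on $(\tau,t)$, substituting (2) for $p_n$ and $1-e^{-t}$ gives asymptotically valid confidence intervals in range (I). At $p=n^{-1/2}$ and $H_u(x)=1/2$, their limiting length is about 0.3 times that of the binomial interval.

These numbers are limits in which $\log n\to\infty$. We have run no simulations and make no claim for moderate $n$. We do not treat thresholds beyond range (II), and (A2) excludes a negative extreme value index.

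## 3. Appendix

Throughout, $n$ is large and $\|\cdot\|$ is the $L^2$ norm. The letters $C,c$ denote positive constants which do not depend on $n$ or on $F\in\mathcal F(M,y_0)$. By (A1), Cauchy's estimate and (A2),

$$L^{-C}\le Q'(y)\le L^C\quad(y_0+1\le y\le2L),\qquad \frac{Q'(s)}{Q'(y)}\le\max\Big(\frac sy,\frac ys\Big)^M\quad(s,y\ge y_0).\tag{3}$$

We use two classical facts; see Lebedev (1965), Yafaev (2010), and formula 6.627 of Gradshteyn and Ryzhik (2007).

- The operator
$$\mathcal A=-\frac d{ds}s^2\frac d{ds}+\frac{s^2-1}4$$
is essentially self-adjoint on $C_c^\infty(0,\infty)$. The transform $\varphi\mapsto\varphi^*(\nu)=\int_0^\infty\varphi(s)e_\nu(s)ds$ is unitary on $L^2(0,\infty)$ and turns $\mathcal A$ into multiplication by $\nu^2$.
- The same transform turns the integral operator $\mathcal T$ with kernel $e^{-(r+s)/2}/(r+s)$ into multiplication by $\pi/\cosh\pi\nu$.

Thus $\Pi_N$ is the kernel of the spectral projection of $\mathcal A$ for $[0,N^2]$. Let $\mathcal H$ be the Hardy space of the right half-plane. It consists of the functions $f(z)=\int_0^\infty e^{-zr}g(r)dr$ with $g\in L^2$, and $\|f\|_{\mathcal H}=\|g\|$.

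**LEMMA 3.1.** (1) *If $\mathcal E(\varphi)=\int_0^\infty(\nu^2+1/4)\varphi^*(\nu)^2d\nu<\infty$, then*

$$\mathcal E(\varphi)=\int_0^\infty s^2(\varphi'^2+\varphi^2/4)\,ds,\qquad \varphi(r)^2\le2\mathcal E(\varphi)/r^2 .\tag{4}$$

*For $r,r'\ge1$,*

$$\|\Pi_N(r,\cdot)\|\le2(N+1),\qquad\|\Pi_N(r,\cdot)-\Pi_N(r',\cdot)\|\le(N+1)|r-r'|^{1/2}.\tag{5}$$

(2) *A function $\varphi\in L^2$ has the form $e^{-s/2}f(s)$ with $f\in\mathcal H$ if and only if the following integral is finite, and then*

$$\|f\|_{\mathcal H}^2=\frac1\pi\int_0^\infty\varphi^*(\nu)^2\cosh(\pi\nu)\,d\nu.\tag{6}$$

(3) *For $0<\alpha\le\pi/2$,*

$$e_\nu(s)^2\le\frac{\nu}{\pi s^2\sin\alpha}\,e^{2\nu\alpha-s\sin\alpha}.\tag{7}$$

PROOF. (1) Integration by parts gives the identity on $C_c^\infty$, and it extends by closure. The pointwise bound follows from

$$\varphi(r)^2=-2\int_r^\infty\varphi\varphi'\le2\int_r^\infty(\varphi'^2+\varphi^2/4).$$

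Also $|\varphi(r)-\varphi(r')|^2\le|r-r'|\mathcal E(\varphi)$ for $r,r'\ge1$. On the range of $\Pi_N$ we have $\mathcal E(\varphi)\le(N+1)^2\|\varphi\|^2$, so duality gives (5).

(2) The map $R:g\mapsto e^{-s/2}f(s)$ is injective and satisfies $RR^*=\mathcal T$. Since $\mathcal T$ is injective, the polar decomposition is $R=\mathcal T^{1/2}V$ with $V$ unitary. This proves the claim.

(3) In $K_{i\nu}(x)=\frac12\int_{\mathbf R}e^{-x\cosh r+i\nu r}dr$, shift the contour by $i(\pi/2-\alpha)$. This gives $|K_{i\nu}(x)|\le e^{-\nu(\pi/2-\alpha)}K_0(x\sin\alpha)$. Now use $K_0(x)\le\{\pi/(2x)\}^{1/2}e^{-x}$. ∎

Next we obtain the local limit of $\Pi_N$. Write $\ell=\ell_n$. Let $P$ be the orthogonal projection on $L^2(\mathbf R)$ with kernel

$$k(r,r')=\frac{\sin\Omega(r-r')}{\pi(r-r')}\ \text{ in (I)},\qquad k(r,r')=\int_0^\infty\mathrm{Ai}(\xi+r+\lambda)\mathrm{Ai}(\xi+r'+\lambda)d\lambda\ \text{ in (II)}.$$

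**LEMMA 3.2.** *Let $N$ be any sequence with $\pi N=L+O(d^2)$, and let $y=y_n$ satisfy* (I) *or* (II). *Let $P_n$ be the projection with kernel*

$$k_n(r,r')=\ell\,\Pi_N(y+\ell r,y+\ell r'),$$

*extended by zero to $\mathbf R^2$. Then $P_n\to P$ strongly. Moreover, $k_n(r_n,\cdot)\to k(r,\cdot)$ in $L^2$ whenever $r_n\to r$.*

PROOF. Let $\mathcal A_n$ be the operator $\ell^2(\mathcal A-N^2)/y^2$ in the variable $r=(s-y)/\ell$, extended by the identity on $L^2(-\infty,-y/\ell)$. Then $P_n$ is its spectral projection for $(-\infty,0]$. On compact sets, the coefficients of $\mathcal A_n$ converge uniformly to those of

$$\mathcal A_\infty=-\frac{d^2}{dr^2}-\Omega^2\ \text{ in (I)},\qquad \mathcal A_\infty=-\frac{d^2}{dr^2}+\xi+r\ \text{ in (II)}.$$

In (II) we used $\ell^3\sim4N$. For $b\in C_c^\infty(\mathbf R)$,

$$(\mathcal A_n-i)^{-1}(\mathcal A_\infty-i)b-b=(\mathcal A_n-i)^{-1}(\mathcal A_\infty-\mathcal A_n)b\to0 .$$

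Since $C_c^\infty(\mathbf R)$ is a core for $\mathcal A_\infty$, the resolvents converge strongly. The limit has no eigenvalues, so the spectral projections of intervals converge strongly (Reed and Simon (1980), Section VIII.7). The projection of $\mathcal A_\infty$ for $(-\infty,0]$ is $P$. This proves the first claim.

Let $P_n^K$ and $P^K$ be the projections for $[-K,0]$, with kernels $k_n^K$ and $k^K$. If $v$ is in the range of $P_n^K$, then $\|\mathcal A_nv\|\le K\|v\|$. Interior regularity for this ordinary differential operator gives $|v'|\le C_K\|v\|$ on $[r-1,r+1]$. If $g_\eta$ is the uniform density on $[r-\eta,r+\eta]$, duality yields

$$\|k_n^K(r_n,\cdot)-P_n^Kg_\eta\|\le C_K(\eta+|r_n-r|).$$

The same bound holds for the limit. Since $P_n^Kg_\eta\to P^Kg_\eta$, letting $\eta\to0$ shows that $k_n^K(r_n,\cdot)\to k^K(r,\cdot)$.

In (I), the operators $\mathcal A_n$ are uniformly bounded below, so $P_n^K=P_n$ for large $K$, and the proof is complete.

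In (II), the spectrum below $-K$ corresponds to values $\nu\le N-K\ell/3$. Apply (7) with $\alpha=1/\ell$ and $s=y+\ell r_n=2N+O(\ell)$. Since $\sin\alpha\ge\alpha-\alpha^3/6$, we get $e_\nu(s)^2\le C\ell^{-2}e^{2(\nu-N)/\ell}$ for $\nu\le N$. Hence

$$\|k_n(r_n,\cdot)-k_n^K(r_n,\cdot)\|^2\le\ell\int_0^{N-K\ell/3}e_\nu(s)^2d\nu\le Ce^{-2K/3}.$$

Finally $k^K(r,\cdot)\to k(r,\cdot)$ as $K\to\infty$, because $\mathrm{Ai}$ is square integrable at $+\infty$. ∎

Write $X_i=F^{-1}(1-e^{-E_i})$ with independent standard exponential variables $E_i$. Put

$$G_n(s)=\frac1n\sum_{i=1}^nI(E_i>s),\qquad\varepsilon(s)=(e^s/n)^{1/2},\qquad Z_n(s)=\frac{e^sG_n(s)-1}{\varepsilon(s)}.$$

Then $Z_n$ is centered, and

$$Cov[Z_n(s),Z_n(s')]=e^{-|s-s'|/2}-e^{-(s+s')/2}.\tag{8}$$

The next lemma is a version of Bahadur's (1966) representation.

**LEMMA 3.3.** *There is an event $\mathcal G_n$ of probability at least $1-e^{-cL^2}$ on which, for all $s\in[d,d+0.9L]$,*

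$$|Z_n(s)|\le L,\qquad Q_n(s)-Q(s)=Q'(s)\varepsilon(s)\{Z_n(s)+O(n^{-1/50})\}.$$

PROOF. Consider $s\in[d-1,d+0.9L+1]$, where $\varepsilon(s)\le Ln^{-1/20}$. Apply Bernstein's inequality on a grid of mesh $1/n$, and use monotonicity between grid points. With the stated probability, we have $|Z_n(s)|\le L$ throughout, and

$$|G_n(s')-e^{-s'}-G_n(s)+e^{-s}|\le L^2e^{-s}\varepsilon(s)^{3/2}\qquad\text{for }|s'-s|\le2L\varepsilon(s).$$

Let $s'$ be the sample $(1-e^{-s})$-quantile of the $E_i$. The first bound gives $|s'-s|\le2L\varepsilon(s)$. Since $|G_n(s')-e^{-s}|\le1/n$, the second gives

$$s'-s=\varepsilon(s)\{Z_n(s)+O(L^2\varepsilon(s)^{1/2})\}.$$

Now expand $Q_n(s)=Q(s')$ using (A2). ∎

For $y\in I_n$, define

$$w_y(s)=\chi^m\Big(\frac s{y-d}\Big)\frac{Q'(d+s)}{Q'(y)}I(s\le0.9L),\qquad Y_n(y)=\int_0^\infty\Pi_N(y-d,s)w_y(s)Z_n(d+s)\,ds .$$

For $v>0$ we have $\chi(v)\le\min(1,4v,4/v)$. Since $m\ge M$, (3) gives $0\le w_y\le4^M$.

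**LEMMA 3.4.** *On $\mathcal G_n$, uniformly in $F\in\mathcal F(M,y_0)$ and $y\in I_n$,*

$$\widehat Q(y)-Q(y)=Q'(y)\varepsilon(y)\{Y_n(y)+O(1/L)\}.\tag{9}$$

*If $S(v)=e^{-y}$ and $d+2\le y\le0.7L$, then also*

$$\widehat S(v)/S(v)=1+\varepsilon(y)\{Y_n(y)+O(1/L)\}.\tag{10}$$

PROOF. Put $r=y-d$, $f(z)=Q(d+z)\chi^m(z/r)$ and $\varphi(s)=e^{-s/2}f(s)$. Then $f(r)=Q(y)$. On $\operatorname{Re}z\ge0$ we have $|\chi(z/r)|\le\min(2,4r/|z|)$. Since $m\ge M+1$ and $2^m\le2L$, (A1) gives $|f(z)|\le L^C/(1+|z|)$. Thus $\|f\|_{\mathcal H}\le L^C$.

Apply (4) to $\varphi-\Pi_N\varphi$, and then use (6):

$$\Big|Q(y)-\int_0^\infty e^{(r-s)/2}\Pi_N(r,s)f(s)ds\Big|\le L^Ce^{(r-\pi N)/2}\le L^Ce^{-d^2/2}\varepsilon(y).$$

To truncate this integral, use the Cauchy–Schwarz inequality, (5), and (7) with $\alpha=\pi/4$. For $s\ge0.9L$, they give

$$|\Pi_N(r,s)|\le L^C\exp\{\pi N/4-s/(2\sqrt2)\}.$$

Since $\frac14-0.9\big(\frac12+\frac1{2\sqrt2}\big)<-0.51$, the part $s>0.9L$ contributes $O(n^{-1/100}\varepsilon(y))$. By (3), both errors are $O(Q'(y)\varepsilon(y)/L)$.

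It remains to replace $Q$ by $Q_n$ in the truncated integral. Lemma 3.3, (5) and the identity $e^{(r-s)/2}\varepsilon(d+s)=\varepsilon(y)$ then give (9).

For $s\le 0.9L$ we have $|\partial_y\log w_y(s)|\le m+M$. Together with (5), this shows that on $\mathcal G_n$

$$|Y_n(y)|\le L^C,\qquad|Y_n(y)-Y_n(y')|\le L^C|y-y'|^{1/2}\quad(|y-y'|\le1).\tag{11}$$

In particular, $|\widehat Q-Q|\le L^Cn^{-1/10}$ on $I_n$. By (3), $y'=\widehat\Lambda(v)$ satisfies $|y'-y|\le n^{-1/20}$. Continuity of $\widehat Q$ gives $\widehat Q(y')=\log v=Q(y)$. Applying (9) at $y'$, and then (11) and (A2), we obtain

$$y-y'=\varepsilon(y)\{Y_n(y)+O(1/L)\}.$$

Exponentiation gives (10). ∎

We treat the two targets together by putting

$$(c_0,c_1)=(e^{-t},-e^{-t/2})\ \text{ for the EDF},\qquad(c_0,c_1)=(1,0)\ \text{ for the tail probability}.$$

Since $\frac1{2\pi}\int_{-\Omega}^\Omega(\omega^2+\frac14)^{-1}d\omega=\frac2\pi\arctan2\Omega=\frac2\pi\arccos\frac{\pi\tau}2$, both constants of Section 1 have the form

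$$\sigma^2=\frac1{2\pi}\int_{-\Omega}^\Omega\frac{|c_0+c_1e^{i\omega t}|^2}{\omega^2+1/4}d\omega\ \text{ in (I)},\qquad\sigma^2=4(c_0+c_1)^2k(0,0)\ \text{ in (II)}.\tag{12}$$

Let $t^*=t$ in (I) and $t^*=0$ in (II).

**Proof of Theorem 1.1.**
Write $y=y_n$ and $t_n=-\log\{1-H_{u_n}(x_n)\}$. Then $\varepsilon(y)=(np_n)^{-1/2}$ and $\varepsilon(y+t_n)=e^{t_n/2}\varepsilon(y)$. By (10) and (11), on $\mathcal G_n$ each normalized error equals $W_n+o(1)$, where

$$W_n=\sqrt\ell\,\{c_{0n}Y_n(y)+c_{1n}Y_n(y+t_n)\}.$$

Here $c_{jn}$ is $c_j$ with $t_n$ in place of $t$, and the $o(1)$ term has a deterministic bound.

Substitute $s=y-d+\ell r$ in the definition of $Y_n$. This gives

$$W_n=\sqrt\ell\int a_n(r)Z_n(y+\ell r)\,dr .$$

The weights $w_y$ and $w_{y+t_n}$ are bounded and tend to 1 for each fixed $r$. Lemma 3.2, applied at $y-d$, therefore shows that

$$a_n\to a=c_0k(0,\cdot)+c_1k(t^*,\cdot)\qquad\text{in }L^2 .$$

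All levels involved are at least $d$, so the second term of (8) contributes $O(e^{-d}\|a_n\|^2)=o(1)$ to the variance. Hence

$$Var[W_n]=\iint a_n(r)a_n(r')\,\ell e^{-\ell|r-r'|/2}\,dr\,dr'+o(1).$$

In (I), the Fourier transform of $e^{-|r|/2}$ is $(\omega^2+1/4)^{-1}$, and Plancherel's theorem gives the limit (12). In (II), $\ell e^{-\ell|r|/2}$ is an approximate identity of mass 4. The limit is $4\|a\|^2$, which again equals (12).

The variable $W_n$ is a sum of $n$ independent centered terms, each bounded by $L^Cn^{-1/20}$. Lindeberg's theorem gives asymptotic normality. Finally, $W_n$ and the normalized errors are always bounded by a power of $n$, while $P(\mathcal G_n^c)\le e^{-cL^2}$. Thus the second moments converge to $\sigma^2$. ∎

**Proof of Theorem 1.2.**
For $F\in\mathcal U_n$, (3) shows that $-\log S(u_n)$ and $-\log S(u_n+x_n)$ differ from their values under $F_0$ by $o(1)$, uniformly. Theorem 1.1 applies to every sequence in $\mathcal U_n$, so it gives the upper bounds. For the lower bounds, we construct one-parameter families in $\mathcal U_n$.

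*Step 1: the family.* Write $y=y_n$ and $N'=(L-d^2)/\pi$. Fix a real $b\in C_c^\infty(\mathbf R)$, and put

$$b_n(s)=\ell^{-1/2}b((s-y)/\ell),\qquad\varphi_n=\Pi_{N'}b_n .$$

By (6), $\varphi_n(s)=e^{-s/2}f_n(s)$ with $\|f_n\|_{\mathcal H}\le\sqrt n\,e^{-d^2/2}\|b\|$. With $m_0=\lceil2M\rceil+1$, define

$$g_n(z)=n^{-1/2}Q_0'(y)\,f_n(z)\,\chi^{m_0}\Big(\frac{z-y_0}{y-y_0}\Big).$$

We have $|f_n(z)|\le\|f_n\|_{\mathcal H}(2\operatorname{Re}z)^{-1/2}$. Cauchy's estimates therefore give

$$|g_n^{(j)}(z)|\le L^Ce^{-d^2/2}|z|^{-m_0}\qquad(j=0,1,2;\ \operatorname{Re}z\ge y_0).\tag{13}$$

Also $g_n(y_0)=0$. Fix $h_0>0$. For $|h|\le h_0$, let $F_h$ agree with $F_0$ below the level $y_0$, and have log quantile function $Q_h=Q_0+hg_n$ above it. By (13) and (A2), $F_h\in\mathcal U_n$. These distributions are mutually absolutely continuous.

*Step 2: the score.* Let $\Lambda_h=-\log(1-F_h)$. Differentiating $Q_h(\Lambda_h(v))=\log v$ gives $\partial_h\Lambda_h=-\psi_h(\Lambda_h)$, where

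$$\psi_h(s)=\frac{g_n(s)}{Q_h'(s)}=\varepsilon(s)\varphi_n(s)\rho_h(s),\qquad\rho_h(s)=\chi^{m_0}\Big(\frac{s-y_0}{y-y_0}\Big)\frac{Q_0'(y)}{Q_h'(s)}$$

for $s\ge y_0$. Put $\psi_h=\rho_h=0$ below $y_0$. Above that level, the log density is $\log\Lambda_h'-\Lambda_h$. Thus the score is $(\psi_h-\psi_h')(\Lambda_h)$, which has mean zero. The Fisher information of the sample is

$$J_n(h)=n\int_{y_0}^\infty(\psi_h'-\psi_h)^2e^{-s}ds=\big\|(\varphi_n\rho_h)'-\varphi_n\rho_h/2\big\|^2 .$$

Conditions (3) and (A2) hold for $Q_h$ with $2M$ in place of $M$, and $m_0\ge2M+1$. Hence, uniformly in $h$,

$$0\le\rho_h(s)\le C\min(1,s/y),\qquad|\rho_h'(s)|\le C/L,\qquad\rho_h(y+\ell r)\to1,\tag{14}$$

where the convergence is locally uniform in $r$.

*Step 3: the limit of the information.* Apply Lemma 3.2 with $N'$. The rescaled functions $v_n(r)=\ell^{1/2}\varphi_n(y+\ell r)=P_nb(r)$ converge in $L^2$ to $v=Pb$. Consider the pair

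$$V_n=(1+\ell r/y)\,(v_n'/\ell,\ v_n/2).$$

It converges as a distribution to $V=(v',v/2)$ in (I), and to $V=(0,v/2)$ in (II). By (4),

$$\|V_n\|^2=\frac{\mathcal E(\varphi_n)}{y^2}=\Big\langle v_n,\ \ell^{-2}\mathcal A_nb+\frac{N'^2+1/4}{y^2}\,b\Big\rangle .$$

The right side tends to $\langle v,-b''+b/4\rangle=\|v'\|^2+\|v\|^2/4$ in (I), and to $\langle v,b\rangle/4=\|v\|^2/4$ in (II). In both cases the limit is $\|V\|^2$, so $V_n\to V$ in $L^2$. Using (14), and $\int vv'=0$ in (I), we obtain

$$J_n(h)\to\|V\|^2\qquad\text{uniformly for }|h|\le h_0 .$$

*Step 4: the risk bound.* Let $\theta_n(h)$ be either $\sqrt{\ell np_n}\,H_{u_n}(x_n)$ or $\sqrt{\ell n/p_n}\,S(u_n)$, evaluated under $F_h$. We have $\partial_h\Lambda_h=-\psi_h(\Lambda_h)$ and $v_n(r)=\langle k_n(r,\cdot),b\rangle$. Lemma 3.2 and (14) give

$$\theta_n'(h)\to c_0v(0)+c_1v(t^*)\qquad\text{uniformly for }|h|\le h_0 .$$

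Take the prior density $\lambda(h)=h_0^{-1}\cos^2\{\pi h/(2h_0)\}$ on $[-h_0,h_0]$, whose information is $\pi^2/h_0^2$. The van Trees inequality (Gill and Levit (1995)) states that, for every estimator $T$,

$$\int E_h[\{T-\theta_n(h)\}^2]\lambda(h)dh\ \ge\ \frac{\{\int\theta_n'\lambda\}^2}{\int J_n\lambda+\pi^2/h_0^2}.$$

Let $n\to\infty$ and then $h_0\to\infty$. For $v\neq0$, the lower limit of the normalized minimax risk is at least

$$\frac{\{c_0v(0)+c_1v(t^*)\}^2}{\|V\|^2}.\tag{15}$$

The functions $Pb$ are dense in the range of $P$, and both terms of this ratio are continuous on that range. In (I), the range consists of the functions with spectrum in $[-\Omega,\Omega]$. The Cauchy–Schwarz inequality for Fourier transforms, with its equality case, shows that the supremum of (15) is (12). In (II), $v(0)=\langle k(0,\cdot),v\rangle$, so the supremum is $4(c_0+c_1)^2k(0,0)$. This is again (12). ∎

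**Proof of Theorem 1.3.**
Repeat the preceding construction with $\ell=1$ and

$$\varphi_n(s)=b(s-y),\qquad f_n(z)=e^{z/2}b(z-y),$$

where $b$ is a finite real linear combination of translates of $e^{-r^2}$. On $|\operatorname{Im}z|\le D+1$, we have $n^{-1/2}|f_n(z)|\le C\varepsilon(y)=n^{-(1-\tau)/2+o(1)}$. Thus (13) holds on the half-strip, and $F_h\in\mathcal U_n$.

Steps 2 and 4 are unchanged. By (14), $J_n(h)\to\|b'\|^2+\|b\|^2/4$. The translates of a Gaussian span a dense subspace of the Sobolev space $H^1(\mathbf R)$. Hence the supremum of (15) is the first expression in (12) with $\Omega=\infty$. It equals $e^{-t}(1-e^{-t})$ for the EDF and $1$ for the tail probability.

For the upper bounds, let $K$ be the number of observations above $u_n$. The empirical tail probability $K/n$ has variance $S(u_n)F(u_n)/n$. Given $K\ge1$, the variable $K\widetilde H_{u_n}(x_n)$ is binomial; put $\widetilde H_{u_n}=0$ when $K=0$. Uniformly on $\mathcal U_n$,

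$$np_nE[K^{-1}I(K\ge1)]\to1,\qquad np_nP(K=0)\to0 .$$

Thus the empirical estimators attain both limits. ∎
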